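\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{D}_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Da}{\mathrm{D}_{\alpha}}
\newcommand{\Fro}{\mathrm{F}}

\title{A Short Martingale Proof of the PAC-Bayesian Bound for Graph Convolutional Networks on Inductive Node Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph convolutional network (GCN) is often asked to classify a node that joins the graph after training. Tang and Liu gave a PAC-Bayesian bound for this task when the nodes are dependent and non-identically distributed. We give a short, self-contained proof of their bound. In the loss of each node, we replace the features of all later nodes by their means. The centered losses then form a martingale, and the replacement error is controlled by one linear function of the features that does not involve the weights. The resulting inequality is stronger than the original: one of its two dependence matrices, one of its three total variation terms, and its logarithm of the sample size disappear. The same argument covers two-layer GCNs. We also settle the range of R\'enyi orders. The original bound holds at every order for a posterior fixed in advance, and at every order above one for data-dependent posteriors. A counterexample shows that it fails in the remaining case.
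\end{abstract}

\section{Introduction}

Graph convolutional networks (GCNs) \citep{Kipf2017} classify a node using a weighted sum of the features in its neighborhood. Each training loss therefore involves many data points, which may themselves be dependent. This is the main obstacle to a generalization theory for node classification.

Previous studies deal with this obstacle in several ways. In graph classification the samples are independent graphs \citep{Liao2021}. In transductive node classification the graph is fixed and the training set is drawn at random from its nodes \citep{Esser2021, Tang2023}. For inductive problems, \citet{Vasileiou2025} exploit independence between several training graphs, and \citet{Keriven2026} study learning from one large latent position random graph. \citet{Tang2025} consider a single growing graph whose nodes form a dependent, non-stationary sequence, and bound the risk at the next node. Their main result (Theorem~3.3 of their paper) concerns one-layer GCNs. Its proof, the only one we know of, splits the generalization gap into two parts. For each part it estimates how a sum of conditional expectations of the loss reacts to a change of one data point. It then applies the concentration inequality of \citet{Kontorovich2017} for nonlinear functions of dependent variables, and finally bounds a remaining bias.

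In this work we show that these steps can be dropped. The loss of the $j$-th node is a function of the first $j$ data points, except that it also involves the features of later neighbors. We \emph{freeze} those features at their means. After this, the problem is one of ordinary sequential learning. The cost of freezing is bounded, for all weights at once, by the norm of a linear function of the features. One elementary martingale inequality, which we prove, handles both the frozen losses and this linear function. We use no result of \citet{Tang2025} and no bounded-differences inequality.

Section~\ref{sec:pre} describes the setting and the assumptions. Section~\ref{sec:main} states the results and compares them with those of \citet{Tang2025}, and Section~\ref{sec:dis} discusses their scope. All proofs are in the appendix, where Sections~\ref{app:mart}--\ref{app:cor} contain the entire proof of the main theorem.

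\section{Preliminaries}\label{sec:pre}

\subsection{Notations of Probability Theory and Information Theory}

We write $[n]=\{1,\dots,n\}$, $S_{[i,j]}=(S_i,\dots,S_j)$ and $S_{[j]}=S_{[1,j]}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_\Fro$, and the largest absolute row sum is $\|\cdot\|_\infty$. The total variation distance is $\TV(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. If $F$ takes values in an interval of length $C$, then
\begin{equation}\label{eq:tv}
    |\E_\mu F-\E_{\mu'}F|\le C\,\TV(\mu,\mu').
\end{equation}
For $Q\ll P$ with density $q$, the Kullback--Leibler divergence is $\KL(Q\|P)=\E_Q\log q$. The R\'enyi divergence of order $\alpha\in(0,1)\cup(1,\infty)$ is $\Da(Q\|P)=\frac{1}{\alpha-1}\log\E_P\,q^\alpha$. By Jensen's inequality, $\Da\ge0$ for every $\alpha$ and $\Da\ge\KL$ for $\alpha>1$ \citep{Erven2014}. Jensen's inequality applied to $\E_Q\log(e^F/q)$ gives the Donsker--Varadhan inequality: for bounded measurable $F$,
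\begin{equation}\label{eq:dv}
    \E_QF\le\KL(Q\|P)+\log\E_Pe^F.
\end{equation}

\subsection{Notations of Graph Convolutional Networks and Problem Setting}

The setting is that of \citet{Tang2025}. Let $A$ be the adjacency matrix of a simple undirected graph on $[n]$ with no isolated node, so that $n\ge2$. With $D$ the diagonal matrix of degrees, put
\[
    \tilde A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2},\qquad \hat A=D^{-1/2}AD^{-1/2}.
\]
Node $j$ carries a data point $S_j=(X_j,Y_j)\in\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\R^d$ and $|\mathcal Y|=K$. Features are row vectors, and $X\in\R^{n\times d}$ has rows $X_1,\dots,X_n$. A new node arrives with a data point $S_{n+1}$ and a random vector $B\in\R^{n+1}$ of aggregation coefficients.

The graph may be random. As in the proofs of \citet{Tang2025}, we condition on it: \emph{all laws and expectations below are taken given $A$}. If the data points are independent of $A$, this does not change their laws. A bound that holds with conditional probability at least $1-\delta$ also holds with joint probability at least $1-\delta$.

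Let $\F_j=\sigma(S_{[j]})$, with $\F_0$ trivial, and let $\mu_j=P_{S_j|S_{[j-1]}}$ for $j\in[n+1]$. Dependence is measured by the upper triangular matrix $\Gamma\in\R^{n\times n}$ with $\Gamma_{i,i}=1$ and
\[
    \Gamma_{i,k}=\sup_{s_{[i-1]},\,s_i,\,s_i'}\TV\Big(P_{S_{[k,n]}|S_{[i]}=(s_{[i-1]},s_i)},\,P_{S_{[k,n]}|S_{[i]}=(s_{[i-1]},s_i')}\Big),\qquad i<k.
\]

A one-layer GCN with weight $w\in\R^{d\times K}$ and entrywise activation $\phi$ has the following outputs at node $j$ and at the new node:
\[
    f_{w,j}(X)=\phi\Big(\sum_{k=1}^n\tilde A_{j,k}X_kw\Big),\qquad
    f_w^{\rm new}=\phi\Big(\sum_{k=1}^{n+1}B_kX_kw\Big).
\]
For one layer, $\phi$ may be any $1$-Lipschitz function, the same at all nodes. This covers both ReLU, which is the default in \citet{Tang2025}, and the identity, which they use in their formula for the new node and in their one-layer proofs. A two-layer GCN has weights $w=(w_1,w_2)\in\R^{d\times h}\times\R^{h\times K}$ and outputs
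\begin{align*}
    f_{w,j}(X)&=\phi\Big(\sum_{m=1}^n\hat A_{j,m}\,\phi\big((\hat AX)_mw_1\big)w_2\Big),\\
    f_w^{\rm new}&=\phi\Big(\sum_{m=1}^nB_m\,\phi\big(((\hat AX)_m+B_mX_{n+1})w_1\big)w_2+B_{n+1}\,\phi\Big(\sum_{k=1}^{n+1}B_kX_kw_1\Big)w_2\Big),
\end{align*}
where $(\cdot)_m$ is the $m$-th row. For either model and a loss $\ell$, the empirical and expected risks are
\[
    \widehat R(w)=\frac1n\sum_{j=1}^n\ell(f_{w,j}(X),Y_j),\qquad
    R(w)=\E\big[\ell(f_w^{\rm new},Y_{n+1})\,\big|\,\F_n\big].
\]
Throughout, the prior $P$ is a distribution on the parameter space $\mathcal W$ that does not depend on the data points, and $\E_Q$ denotes the average over $w\sim Q$.

Two quantities measure how the new node differs from the old ones. Let $b^{(j)}\in\R^{n+1}$ be the coefficient vector that puts the new node in the position of node $j$:
\[
    b^{(j)}_k=\tilde A_{j,k}\quad(k\in[n]\setminus\{j\}),\qquad b^{(j)}_j=0,\qquad b^{(j)}_{n+1}=\tilde A_{j,j}.
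\]
For two layers, $\hat A$ replaces $\tilde A$ here. The auxiliary distribution of \citet{Tang2025} is the law $\nu_0$ of $b^{(J)}$ for $J$ uniform on $[n]$. With $\nu$ the law of $B$, we set
\[
    \Delta_A=\TV(\nu,\nu_0),\qquad \Delta_S=\frac1n\sum_{j=1}^n\TV(\mu_{n+1},\mu_j).
\]

\subsection{Assumptions}

We collect the assumptions of \citet{Tang2025} in four groups.

\begin{assumption}\label{as:norm}
Every $x\in\mathcal X$ satisfies $\|x\|\le c_x$, and every weight matrix allowed by $\mathcal W$ has spectral norm at most $c_w$. For two layers, $\phi$ is $L_\phi$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:graph}
The normalized adjacency matrices satisfy $\|\tilde A\|_\Fro\le c_a$ and $\|\hat A\|_\Fro\le c_a$.
\end{assumption}

\begin{assumption}\label{as:loss}
The loss $\ell:\R^K\times\mathcal Y\to[0,M]$ is $L$-Lipschitz in its first argument.
\end{assumption}

Defining the loss on all of $\R^K$ is no restriction. A loss given on a subset extends with the same constants by the usual formula $\min\{M,\inf_{u'}(\ell(u',y)+L\|u-u'\|)\}$.

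\begin{assumption}\label{as:ind}
Given $\F_n$, the pair $(B,S_{n+1})$ has law $\nu\otimes\mu_{n+1}$.
\end{assumption}

\section{Main Results}\label{sec:main}

\subsection{Martingale Bounds for Dependent Data}

Our only concentration tool is the Azuma--Hoeffding inequality for vectors.

\begin{proposition}\label{pro:mart}
Let $\xi_1,\dots,\xi_n$ be martingale differences for $(\F_i)$ with values in a Euclidean space, and let $Z=\sum_i\xi_i$. Suppose that $\|\xi_i\|\le\sigma_i$ for constants with $\sum_i\sigma_i^2\le\sigma^2$, where $\sigma>0$. Then for every $\eta\in(0,1)$,
\[
    \mathbb P\Big(\|Z\|>\sigma\sqrt{2\log(2/\eta)}\Big)\le\eta
    \qquad\text{and}\qquad
    \E\,e^{\|Z\|^2/(4\sigma^2)}\le\sqrt2 .
\]
\end{proposition}

The tail bound and its proof through $\cosh\|\cdot\|$ are due to \citet{Pinelis1994}. The second bound follows by a standard Gaussian averaging \citep[Theorem~2.6]{Wainwright2019}. We include the few lines of proof. Applied to a linear function of the features, the tail bound gives the following.

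\begin{proposition}\label{pro:lin}
Suppose that $\|x\|\le c_x$ on $\mathcal X$, and let $U$ be a deterministic matrix with $n$ columns. For every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
    \|U(X-\E X)\|_\Fro\le c_x\|\Gamma\|\,\|U\|_\Fro\sqrt{8\log(2/\eta)} .
\]
\end{proposition}

Martingale differences were bounded through such mixing matrices by \citet{Chazottes2007} and \citet{Kontorovich2008}. They treat general Lipschitz functions, using a coupling and a linear programming inequality, respectively. For a linear function the triangle inequality is enough.

\subsection{Generalization Bounds for One-Layer GCN}

For $z=(x,y)\in\mathcal X\times\mathcal Y$, define the loss of $z$ in the position of node $j$, and its frozen version:
\begin{equation}\label{eq:hg}
\begin{aligned}
    h_j(w,z)&=\ell\big(f_{w,j}(X_1,\dots,X_{j-1},x,X_{j+1},\dots,X_n),y\big),\\
    g_j(w,z)&=\ell\big(f_{w,j}(X_1,\dots,X_{j-1},x,\E X_{j+1},\dots,\E X_n),y\big).
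\end{aligned}
\end{equation}
The function $g_j$ is determined by $S_{[j-1]}$. Hence, for each fixed $w$,
\begin{equation}\label{eq:N}
    N(w)=\sum_{j=1}^n\big(\E_{z\sim\mu_j}\,g_j(w,z)-g_j(w,S_j)\big)
\end{equation}
is a sum of martingale differences bounded by $M$. Proposition~\ref{pro:mart} controls $N(w)$, and Proposition~\ref{pro:lin} controls $h_j-g_j$. They give the first two terms of our main bound.

\begin{theorem}\label{thm:one}
Consider the one-layer GCN under Assumptions~\ref{as:norm}--\ref{as:ind}. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $Q\ll P$,
\begin{equation}\label{eq:one}
    \E_Q[R-\widehat R]\le2M\sqrt{\frac{\KL(Q\|P)+\log(4/\delta)}{n}}+4c_xc_wc_aL\|\Gamma\|\sqrt{\frac{\log(4/\delta)}{n}}+M(\Delta_S+\Delta_A).
\end{equation}
\end{theorem}

The bound of \citet{Tang2025} involves two more quantities. One is a strictly upper triangular matrix $\widetilde\Gamma$. Its $(i,j)$ entry is the largest total variation change in the law of $S_{[j,n]}$ given $S_{[j-1]}$ caused by altering the $i$-th data point. The other is
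\[
    \beta=\frac1n\sum_{i=1}^n\E\,\TV\big(\mu_i\otimes P_{S_{[i+1,n]}|S_{[i-1]}},\,P_{S_{[i,n]}|S_{[i-1]}}\big)\ge0 .
\]
Neither plays a role in our proof. Their theorem follows by enlarging the right-hand side of Eq.~\eqref{eq:one}.

\begin{corollary}[Theorem~3.3 of \citealp{Tang2025}]\label{cor:tl}
Under the assumptions of Theorem~\ref{thm:one}, the inequality
\begin{equation}\label{eq:tl}
\begin{aligned}
    \E_Q[R-\widehat R]\le{}&3\big(2c_xc_wc_aL+M\max(1,\|\widetilde\Gamma\|_\infty)\big)\|\Gamma\|\sqrt{\frac{\Da(Q\|P)+\log(2\sqrt{2n}/\delta)}{2n-1}}\\
    &+M(\Delta_S+\beta+\Delta_A)
\end{aligned}
\end{equation}
holds with probability at least $1-\delta$ in each of the following senses:
\begin{itemize}
    \item[(i)] for all $\alpha\in(0,1)\cup(1,\infty)$, when $Q\ll P$ is fixed before the data points are drawn;
    \item[(ii)] simultaneously for all $\alpha>1$ and all $Q\ll P$, so that $Q$ may depend on the data.
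\end{itemize}
\end{corollary}

Part (i) is the original statement with its quantifiers in the printed order. Part (ii) is its PAC-Bayesian reading. \citet{Tang2025} allow $\alpha<1$ in that reading too, but the proof of their Theorem~3.2 multiplies Jensen's inequality by $\alpha/(\alpha-1)$, which is then negative. We do not prove that case, because it is false.

\begin{proposition}\label{pro:false}
Fix $\alpha,\delta\in(0,1)$. For all sufficiently large $n$, there are a one-layer instance satisfying Assumptions~\ref{as:norm}--\ref{as:ind}, a prior $P$, and a data-dependent $Q\ll P$ for which Eq.~\eqref{eq:tl} fails with probability one.
\end{proposition}

Theorem~\ref{thm:one} also separates effects that are multiplied together in Eq.~\eqref{eq:tl}. The divergence term has the same form as for independent data, with no factor of $c_a$ or $\|\Gamma\|$. The term $\beta$, which need not tend to zero even for a stationary Markov chain, is absent. Of the two total variation terms that remain, $\Delta_S$ corresponds to the discrepancy that already occurs for time series without a graph \citep{Kuznetsov2015}.

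We owe several ingredients to earlier work. The auxiliary distribution and the two comparisons that produce $\Delta_A$ and $\Delta_S$ are from \citet{Tang2025}. Splitting a risk into a discrepancy and a martingale follows \citet{Kuznetsov2015}. PAC-Bayesian bounds for martingales were developed by \citet{Seldin2012}, and we change measure on a squared deviation as in \citet{Hellstrom2020}. Concentration of aggregated features is familiar from GCNs on random graphs \citep{Keriven2020, Baranwal2021}. What we add is the one-sided freezing in Eq.~\eqref{eq:hg}, which lets these tools apply directly.

\subsection{Generalization Bounds for Two-Layer GCN}

Eqs.~\eqref{eq:hg} and~\eqref{eq:N} make sense for any architecture. For two layers, only the Lipschitz estimates change.

\begin{theorem}\label{thm:two}
Consider the two-layer GCN under Assumptions~\ref{as:norm}--\ref{as:ind}, and put $\kappa=c_w^2LL_\phi^2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $Q\ll P$,
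\begin{align*}
    \E_Q[R-\widehat R]\le{}&2M\sqrt{\frac{\KL(Q\|P)+\log(4/\delta)}{n}}+4\kappa c_xc_a^2\|\Gamma\|\sqrt{\frac{\log(4/\delta)}{n}}\\
    &+M(\Delta_S+\Delta_A)+\frac{\kappa c_x\|\hat A\|_\Fro^2}{n}.
\end{align*}
\end{theorem}

The comparison that proves Corollary~\ref{cor:tl} now gives Eq.~\eqref{eq:tl}, in the same two senses, with $\kappa c_xc_a^2$ in place of $c_xc_wc_aL$ and with the additional term $\kappa c_x\|\hat A\|_\Fro^2/n$. This is Theorem~3.4 of \citet{Tang2025} in the form that their appendix leads to. Their displayed statement has $\|\widetilde\Gamma\|_\infty$ where their proof has $\max(1,\|\widetilde\Gamma\|_\infty)$. The maximum is needed, since otherwise the bound would tend to zero with $c_x$ for i.i.d.\ data and $\nu=\nu_0$, even for a loss that depends only on the label.

\section{Discussion and Conclusion}\label{sec:dis}

Freezing the features of later nodes reduces inductive node classification to one martingale of losses and one martingale of features. This shortens the proof of the bound of \citet{Tang2025} and strengthens its conclusion. Three limitations of the original statement remain.
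\begin{itemize}
    \item \textbf{Sparse graphs.} On a regular graph of degree $k$ one can take $c_a=\sqrt{n/k}$, so the second term of Eq.~\eqref{eq:one} scales as $k^{-1/2}$. At bounded degree, neither Eq.~\eqref{eq:one} nor Eq.~\eqref{eq:tl} tends to zero. We use the Frobenius assumption exactly as \citet{Tang2025} state it. Their appendix instead treats $c_a$ as a bound on row sums. That is a different hypothesis, and we make no claim under it.
    \item \textbf{Conditional drift.} The term $\Delta_S$ compares conditional laws. It vanishes for i.i.d.\ data, but stationarity alone does not make it small.
    \item \textbf{Feature-dependent edges.} Assumption~\ref{as:ind} prevents the new node from choosing neighbors according to its features. Removing it appears to require a different auxiliary distribution.
\end{itemize}

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:mart}}\label{app:mart}

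The function $\psi(v)=\cosh\|v\|$ is smooth, being a power series in $\|v\|^2$. Its Hessian has eigenvalue $\cosh\|v\|$ along $v$ and $\sinh\|v\|/\|v\|$ in the orthogonal directions, so $\nabla^2\psi\preceq\psi I$. Fix $\lambda\in\R$ and $i\in[n]$, and let
\[
    u(t)=\E\big[\psi\big(\lambda(\xi_1+\dots+\xi_{i-1}+t\xi_i)\big)\,\big|\,\F_{i-1}\big].
\]
Then $u'(0)=0$ because $\E[\xi_i|\F_{i-1}]=0$, and $(\log u)''\le u''/u\le\lambda^2\sigma_i^2$. Thus $u(1)\le u(0)e^{\lambda^2\sigma_i^2/2}$. Taking expectations and iterating over $i$ gives
\begin{equation}\label{eq:cosh}
    \E\cosh(\lambda\|Z\|)\le e^{\lambda^2\sigma^2/2}.
\end{equation}
Markov's inequality with $\lambda=t/\sigma^2$ yields $\mathbb P(\|Z\|>t)\le2e^{-t^2/(2\sigma^2)}$, which is the first claim. For the second, average Eq.~\eqref{eq:cosh} over a centered Gaussian $\lambda$ of variance $1/(2\sigma^2)$. The left side becomes $\E e^{\|Z\|^2/(4\sigma^2)}$ and the right side becomes $\sqrt2$. \qed

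\subsection{Proof of Proposition~\ref{pro:lin}}

Let $d_{i,k}=\E[X_k|\F_i]-\E[X_k|\F_{i-1}]$. We claim that $\|d_{i,k}\|\le2c_x\Gamma_{i,k}$. This is immediate for $k\le i$. For $k>i$, apply Eq.~\eqref{eq:tv} to $\langle v,X_k\rangle\in[-c_x,c_x]$ for unit vectors $v$. It shows that changing $s_i$ moves $\E[X_k|S_{[i]}=s_{[i]}]$ by at most $2c_x\Gamma_{i,k}$. Since $\E[X_k|\F_{i-1}]$ is the average of this vector over $s_i\sim\mu_i$, the claim follows.

We may assume $U\ne0$. Let $u_1,\dots,u_n$ be its columns, and let $r$ be the vector of their norms. Then $U(X-\E X)$ is the sum of the martingale differences $\xi_i=\sum_ku_kd_{i,k}$, and
\[
    \|\xi_i\|_\Fro\le\sigma_i:=2c_x(\Gamma r)_i,\qquad \sum_i\sigma_i^2=4c_x^2\|\Gamma r\|^2\le4c_x^2\|\Gamma\|^2\|U\|_\Fro^2 .
\]
The first claim of Proposition~\ref{pro:mart} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

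\emph{Step 1: the cost of freezing.} Let $U$ be the strictly upper triangular part of $\tilde A$. Since $\tilde A$ is symmetric, $\|U\|_\Fro^2\le c_a^2/2$. The aggregated features in $h_j$ and $g_j$ differ by the $j$-th row $Z_j$ of $Z=U(X-\E X)$. Hence
\[
    |h_j(w,z)-g_j(w,z)|\le\varepsilon_j:=c_wL\|Z_j\|\qquad\text{for all $w$ and $z$.}
\]
By the Cauchy--Schwarz inequality and Proposition~\ref{pro:lin}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:eps}
    \varepsilon:=\frac1n\sum_{j=1}^n\varepsilon_j\le\frac{c_wL\|Z\|_\Fro}{\sqrt n}\le2c_xc_wc_aL\|\Gamma\|\sqrt{\frac{\log(4/\delta)}n}.
\end{equation}

\medskip\noindent\emph{Step 2: from the gap to the martingale.} When $B=b^{(j)}$, the loss of the new node is $h_j(w,S_{n+1})$. Fix $S_{[n]}$. By Assumption~\ref{as:ind} and Eq.~\eqref{eq:tv}, we may replace first $\nu$ by $\nu_0$ and then $\mu_{n+1}$ by $\mu_j$:
\begin{equation}\label{eq:swap}
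    R(w)\le M\Delta_A+\frac1n\sum_{j=1}^n\E_{z\sim\mu_{n+1}}h_j(w,z)\le M(\Delta_A+\Delta_S)+\frac1n\sum_{j=1}^n\E_{z\sim\mu_j}h_j(w,z).
\end{equation}
Subtract $\widehat R(w)=\frac1n\sum_jh_j(w,S_j)$ and replace $h_j$ by $g_j$ in both sums. For every $w$, this gives
\begin{equation}\label{eq:gap}
    R(w)-\widehat R(w)\le\frac{N(w)}n+2\varepsilon+M(\Delta_S+\Delta_A).
\end{equation}

\medskip\noindent\emph{Step 3: change of measure.} Put $F(w)=N(w)^2/(4nM^2)$. Proposition~\ref{pro:mart}, applied to Eq.~\eqref{eq:N} with $\sigma^2=nM^2$, gives $\E e^{F(w)}\le\sqrt2\le2$ for each $w$. By Fubini's theorem and Markov's inequality, $\E_Pe^F\le4/\delta$ with probability at least $1-\delta/2$. On this event, Jensen's inequality and Eq.~\eqref{eq:dv} give, for all $Q\ll P$,
\begin{equation}\label{eq:pb}
    \frac{\E_QN}{n}\le2M\sqrt{\frac{\E_QF}{n}}\le2M\sqrt{\frac{\KL(Q\|P)+\log(4/\delta)}n}.
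\end{equation}
Eqs.~\eqref{eq:eps} and~\eqref{eq:pb} hold together with probability at least $1-\delta$. Inserting them into the $Q$-average of Eq.~\eqref{eq:gap} proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:tl}}\label{app:cor}

We have $\|\Gamma\|\ge\Gamma_{1,1}=1$, $2/\sqrt n\le3/\sqrt{2n-1}$, $4\le2\sqrt{2n}$ and $\beta\ge0$. So Eq.~\eqref{eq:one} implies Eq.~\eqref{eq:tl} whenever the divergence in the former is at most $\Da(Q\|P)$. This holds for $\alpha>1$, which proves (ii). For (i), apply Theorem~\ref{thm:one} with the fixed distribution $Q$ as the prior, and use $\KL(Q\|Q)=0\le\Da(Q\|P)$. \qed

\subsection{Proof of Proposition~\ref{pro:false}}

We use a model that can memorize the sample, in the spirit of the counterexamples to uniform convergence of \citet{Shalev2010}. Take the complete graph, so that $\tilde A_{j,k}=1/n$ and $c_a=\sqrt2$ is admissible. Let $d=1$, $\mathcal X=\{1\}$ and $K=2^{2n}$. Let the labels be i.i.d.\ uniform on $[2n]\subseteq\mathcal Y=[K]$, and let $B\sim\nu_0$ be independent of them. Then $\Gamma=I$, $\widetilde\Gamma=0$ and $\Delta_S=\Delta_A=\beta=0$.

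Index the standard basis $(e_T)$ of $\R^K$ by the subsets $T\subseteq[2n]$, and let $\mathcal W$ be this basis. With $\phi$ either ReLU or the identity, every node, including the new one, has output $w$. Define
\[
    \ell(u,y)=\min\Big\{1,\ \inf_{T\ni y}\|u-e_T\|\Big\},\qquad\inf\varnothing=\infty .
\]
All assumptions hold with $c_x=c_w=L=M=1$. Moreover, $\ell(e_T,y)$ is $0$ if $y\in T$ and $1$ otherwise.

Let $P$ be uniform on $\mathcal W$, so that $\E_PR=\E_P\widehat R=1/2$. For $T^*=\{Y_1,\dots,Y_n\}$ we have $\widehat R(e_{T^*})=0$ and $R(e_{T^*})\ge1/2$. Let $Q$ be the equal mixture of $P$ and the point mass at $e_{T^*}$. Then $\E_Q[R-\widehat R]\ge1/4$ for every sample. On the other hand, $\mathrm dQ/\mathrm dP\ge1/2$ gives $\Da(Q\|P)\le\frac{\alpha}{1-\alpha}\log2$. The right-hand side of Eq.~\eqref{eq:tl} is therefore at most
\[
    3(2\sqrt2+1)\sqrt{\frac{\frac{\alpha}{1-\alpha}\log2+\log(2\sqrt{2n}/\delta)}{2n-1}},
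\]
which is less than $1/4$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Let $r_j$ be the norm of the $j$-th row of $\hat A$, which is also that of its $j$-th column. For $V,V'\in\R^{n\times d}$, the Lipschitz assumptions and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lip}
\begin{aligned}
    \big|\ell(f_{w,j}(V),y)-\ell(f_{w,j}(V'),y)\big|&\le\kappa\sum_{m=1}^n\hat A_{j,m}\big\|(\hat A(V-V'))_m\big\|\\
    &\le\kappa r_j\|\hat A(V-V')\|_\Fro .
\end{aligned}
\end{equation}
We follow the three steps of Section~\ref{app:one}.

In Step~1, let $U_j$ be $r_j\hat A$ with its first $j$ columns set to zero, and stack $U_1,\dots,U_n$ into $U\in\R^{n^2\times n}$. Then $\|U\|_\Fro^2=\sum_{j<k}r_j^2r_k^2\le c_a^4/2$. By Eq.~\eqref{eq:lip}, $|h_j-g_j|\le\varepsilon_j:=\kappa\|U_j(X-\E X)\|_\Fro$. As before, with probability at least $1-\delta/2$,
\[
    \varepsilon=\frac1n\sum_{j=1}^n\varepsilon_j\le\frac{\kappa\|U(X-\E X)\|_\Fro}{\sqrt n}\le2\kappa c_xc_a^2\|\Gamma\|\sqrt{\frac{\log(4/\delta)}n}.
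\]

In Step~2, we have $b^{(j)}=(\hat A_{j,1},\dots,\hat A_{j,n},0)$ because $\hat A_{j,j}=0$. When $B=b^{(j)}$, the output of the new node is thus $f_{w,j}$ evaluated at $X$ with its $j$-th row replaced by $X_j+X_{n+1}$. By Eq.~\eqref{eq:lip}, its loss is at most $h_j(w,S_{n+1})+\kappa c_xr_j^2$. Averaging over $j$ adds $\kappa c_x\|\hat A\|_\Fro^2/n$ to the bounds in Eqs.~\eqref{eq:swap} and~\eqref{eq:gap}.

Step~3 is unchanged, and the theorem follows. \qed

\end{document}
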